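# Continual Learning by Overwriting: Forgetting Laws for Single-Index Teachers with Information Exponent at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Catastrophic forgetting is often worst between tasks of intermediate similarity. One hypothesis is that gradient descent re-uses trained nodes instead of activating idle ones. We prove this mechanism in a nonlinear feature-learning model and follow it through polynomially many tasks. The student has $K$ unit-norm hidden nodes and one head per task. Both layers follow population gradient flow on $D$-dimensional Gaussian inputs. Each teacher is a single node with the student's activation, which is even or odd and has information exponent $p\ge2$. For $K$ below explicit powers of $D$, and for the task sequences we study, each task is with high probability learned by the node nearest to its teacher, whatever that node stored before.

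Three laws follow as $D\to\infty$. For two tasks, we obtain the non-monotonic dependence of forgetting on similarity in closed form. For large $K$ it has a threshold at $V_c=\sqrt{2\log K/D}$. For independent tasks, we obtain the forgetting curve, which combines sudden overwriting with slow drift. For $K\le D^{1/5}$ tasks of pairwise similarity $\lambda V_c$, with $K$ a power of $D$, the number retained is an explicit sublinear power of $K$. For $\lambda>2$ it is exactly one, although the student could represent all $K$ tasks without error.

## 1 Introduction

A network trained on one task and then on another usually loses much of the first (McCloskey & Cohen, 1989). Ramasesh et al. (2020) observed in deep networks that the loss peaks at *intermediate* task similarity. Lee, Goldt & Saxe (2021) found the same effect by numerically integrating the order-parameter equations of a two-layer student with two teachers. Their student had enough nodes to represent both teachers, so its forgetting was a failure to use spare capacity.

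Lee et al. (2022) proposed an explanation, which they called *Maslow's hammer*: a similar task re-uses a trained node, while a dissimilar task activates an idle one. Their argument assumes that the student specialises, and it is supported by simulations. It leaves open how much similarity triggers re-use, whether width prevents it, and how many tasks survive a long sequence. We answer these questions in a model that we can analyse from random initialisation onwards.

**Main contributions.** All results concern population gradient flow with unit-norm features, single-node teachers, and an even or odd activation of information exponent $p\ge2$.

- We prove that if the nodes are nearly orthogonal, not too numerous, and one is nearest to the teacher by a margin, then that node alone learns the task. We also compute how far the others move (Theorem 1).
- We derive the two-task forgetting law for every similarity and all widths $2\le K\le D^\alpha$ with $\alpha<p/2$ (Theorem 2).
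- We derive the forgetting curve for independent tasks over a smaller polynomial range of widths. For $p\ge8$ this range includes $K\gg D$, where width extends the memory only by logarithmic factors (Theorem 3).
- For polynomial widths up to $D^{1/5}$, we show that a similarity which vanishes as $D\to\infty$ reduces the number of retained tasks from order $K$ to one. We compute the exponent throughout this collapse (Theorem 4).

We use the multi-head protocol of Lee et al. (2021). Inputs are $\mathbf x\sim\mathcal N(0,I_D)$. Task $s$ has labels $g(v_s\cdot\mathbf x)$ for a unit vector $v_s$. The student has unit vectors $w_1,\dots,w_K$, shared between tasks, and a head $h^s\in\mathbb R^K$ for each task. Its error on task $s$ is

$$\epsilon^s=\tfrac12\Big\langle\Big[g(v_s\cdot\mathbf x)-\sum_kh^s_k\,g(w_k\cdot\mathbf x)\Big]^2\Big\rangle .$$

In our results each task is trained to zero error, so the *forgetting* of task $s$ is the value of $\epsilon^s$ after later tasks. We measure *transfer* through the *halving time*, the first time at which the error on a new task has fallen from $1/2$ to $1/4$.

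### 1.1 Further Related Work

**Rigorous results on forgetting** mostly concern linear models (Evron et al., 2022; Goldfarb et al., 2024) or the kernel regime (Doan et al., 2021; Taheri et al., 2025). With feature learning, Graldi et al. (2025) derive a dynamical mean-field theory, and Schliserman et al. (2026) study convergence in homogeneous networks.

The closest result on **node re-use** is due to Awano & Suzuki (2026). They assume a pre-trained network with task-specific nodes and train its first layer on a correlation loss. They prove that nodes sufficiently correlated with a new single-index task lose their features. This gives a sufficient condition for forgetting at one switch. We derive the specialised state from random weights, treat both sides of the threshold, and handle long sequences. Deriving specialisation matters, because Jarvis et al. (2025) found that students which do not specialise can forget monotonically.

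The **race between nodes** is an idea from single-task learning. Ben Arous et al. (2021) related escape times to the information exponent. Ren et al. (2025) proved, for a different parametrisation, that nodes are assigned to teacher directions greedily according to their initial overlaps. We borrow this idea. Our one-task theorem adds what is needed to iterate it: it applies to already trained weights, and it locates the losing nodes with errors that can be summed over many tasks.

**Exponential forgetting through random overwriting** is familiar from models of synaptic memory (Amit & Fusi, 1994). There the overwriting is part of the learning rule, whereas here it is a consequence of gradient flow.

## 2 Node re-use at a single task switch

**Activation.** Throughout, $g$ is even or odd, with $\langle g^2\rangle=1$ and $\langle g'^2\rangle<\infty$. Its Hermite expansion starts at degree $p\ge2$, the information exponent. For unit vectors with $w\cdot w'=q$,

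$$\kappa(q):=\langle g(w\cdot\mathbf x)g(w'\cdot\mathbf x)\rangle=\sum_{j\ge p}\kappa_jq^j,\qquad \kappa_j\ge0,\quad\kappa_p>0,\quad\kappa(1)=1 .$$

We write $n=2p-2$ and $\gamma=np\kappa_p^2$.

Plain erf and ReLU, as used by Lee et al. (2021), are not covered. They are covered, with $p=3$ and $p=2$, once their affine parts are removed and they are normalised. Removing the affine part amounts to giving each task an affine skip connection that is always fitted by least squares.

**Training and order parameters.** Initially the $w_k$ are independent and uniform on the sphere. Each new head starts at zero. The head and the features then follow the gradient flow of the current error to convergence, with old heads frozen. For the current teacher $v$, put $r_k=w_k\cdot v$ and $q_{kl}=w_k\cdot w_l$. The flow is

$$
\begin{aligned}
\dot h_k&=\kappa(r_k)-h_k-\sum_{j\ne k}h_j\kappa(q_{jk}),\\
\dot w_k&=h_k(I-w_kw_k^\top)\Big[\kappa'(r_k)v-\sum_{j\ne k}h_j\kappa'(q_{jk})w_j\Big].
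\end{aligned}\tag{1}
$$

Since $\kappa'(1)<\infty$, the function $(1-q^2)\kappa''(q)$ is bounded. The vector field is therefore locally Lipschitz, and solutions are unique.

### 2.1 Results

#### 2.1.1 The nearest node learns the task

Our first result is deterministic. The parameter $\mu$ bounds the overlaps between nodes, and $\nu$ sets the margin by which node 1 leads.

**Theorem 1.** *Fix $\delta\in(0,1)$. There are constants $c_0,C>0$, depending only on $g$ and $\delta$, with the following property. Let $0<\nu\le c_0\mu\le c_0^2$. At the switch, let $R=|r_1|>0$, and put*

$$b=\min(R,\nu),\qquad\eta=b\,(b/\mu)^n,\qquad\ell=\log(1/\mu).$$

*Suppose that at the switch*

- *(H1) $|q_{kl}|\le\mu$ for all $k\ne l$;*
- *(H2) $|r_l|^{-n}\ge R^{-n}+\nu^{-n}$ for all $l\ne1$;*
- *(H3) $K\mu^p(\mu/b)^{4p-3}\ell\le c_0$.*

*Then the flow (1) converges, and the following hold.*

1. *$w_1\to\operatorname{sign}(r_1)\,v$ and $h\to(\operatorname{sign}(r_1)^p,0,\dots,0)$. In particular, the error tends to zero.*
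2. *For $l\ne1$, write $w_l=r_lv+\sqrt{1-r_l^2}\,\omega_l$ at the switch. The limit of $w_l$ is within $C\eta$ of $r_l'v+\sqrt{1-r_l'^2}\,\omega_l$, where $|r_l'|\le C\nu$. If $|r_l|\le(1-\delta)R$, then*
$$r_l'=r_l\big(1-(r_l/R)^n\big)^{-1/n}+O(\eta+b^3\ell).\tag{2}$$
3. *The halving time is at most $CR^{-n}$, and it equals $R^{-n}/\gamma+O(\mu^{-n}+R^{2-n}\ell)$.*

We say that node 1 *wins* the task. The proof is in Appendix A.

Suppose node $J$ wins task $s$, and let $u=\pm v_s$ be its position at the end of that task. The head $h^s$ reads only node $J$, so at all later times

$$\epsilon^s=1-\kappa(w_J\cdot u).\tag{3}$$

#### 2.1.2 Why intermediate similarity is worst

**Theorem 2.** *Fix $\alpha<p/2$ and let $2\le K\le D^\alpha$. Train on two fixed teachers with similarity $V=v_1\cdot v_2\in[0,1]$, and put*

$$\Pi(V)=\operatorname{erf}\big(V\sqrt{D/2}\big)^{K-1}.$$

*As $D\to\infty$, uniformly in $V$ and $K$:*

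- *With probability $\Pi(V)+o(1)$, the same node wins both tasks. Forgetting is then exactly $1-\kappa(V)$, and the second halving time is $O(V^{-n})$.*
- *With probability $1-\Pi(V)+o(1)$, different nodes win. Forgetting is then $o(1)$, and the second halving time is $D^{p-1+o(1)}$, as is the first.*

The proof is in Appendix C. The mean of this two-point law is

$$\big(1-\kappa(V)\big)\,\operatorname{erf}\big(V\sqrt{D/2}\big)^{K-1},$$

the cost of re-use times its probability. It vanishes at $V=0$ and at $V=1$.

For large $K$, it jumps from $0$ to $1$ at

$$V_c=\sqrt{2\log K/D}.$$

Above the threshold it stays near $1$ while $V=o(1)$, and then decreases. Width therefore enters the threshold only through $\sqrt{\log K}$. At any fixed $V>0$, no width in the range of the theorem reduces forgetting. Moreover, a polynomial speed-up on the second task occurs only when the first task's node is re-used.

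## 3 Separating Overwriting from Drift in Long Task Sequences

### 3.1 Streams of Teachers

Theorem 1 shows two ways to lose a task. Its node can win a later task, which we call *overwriting*. Its node can also lose many races and move slightly in each, by (2), which we call *drift*.

We consider two streams. In the *independent stream*, the $v_s$ are independent and uniform on the sphere. In the *stream with similarity $V$*,

$$v_s=\sqrt V\,v_0+\sqrt{1-V}\,z_s/|z_s|,$$

where $v_0$ is a fixed unit vector and the $z_s$ are independent standard Gaussian vectors orthogonal to it. Two such teachers have overlap $V$, up to fluctuations of order $D^{-1/2}$. In this section, $t$ counts tasks.

### 3.2 Results

#### 3.2.1 The Forgetting Curve

Define

$$\theta=\frac{5p-3}{2p-2},\qquad\tau=\frac{2n^2}{(2n+1)!!}\,D\,(2\log K)^n .$$

**Theorem 3.** *Let $\log K/\log D\to\alpha>0$, where $\alpha+\theta\min(\alpha,1)<p/2$, and fix $A>0$. In the independent stream, consider task $s$ after $t$ further tasks. Uniformly over $s+t\le A\min(K,\tau)$:*

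- *With probability $e^{-t/K}+o(1)$, its node has not been overwritten, and*
$$\epsilon^s=1-\kappa\big(e^{-t/\tau}\big)+o(1).$$
- *With probability $1-e^{-t/K}+o(1)$, its node has been overwritten, and $\epsilon^s=1+o(1)$.*

The proof is in Appendix D. The memory span is thus $\min(K,\tau)$.

When $K\ll\tau$, a task is kept almost perfectly for an exponentially distributed time and is then lost at once. When $p\ge8$, the theorem also allows $\alpha>1$, so that $K\gg\tau$. Tasks then fade along a deterministic curve while almost all nodes are still unused. Further width lengthens the memory only through the factor $(\log K)^n$.

#### 3.2.2 Similarity and the Number of Retained Tasks

We now train on exactly $K$ tasks, which the student could represent simultaneously. For the widths below, Theorem 3 shows that the expected fraction of independent tasks retained tends to $1-1/e$. A small shared component changes this completely.

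**Theorem 4.** *Let $\log K/\log D\to\alpha\in(0,1/5]$, and train on $K$ tasks from the stream with similarity $V$. The following hold with probability $1-o(1)$.*

1. *Let $V=\lambda V_c$ with $\lambda>0$ fixed. Then $K_{\rm eff}$ tasks end with error $o(1)$ and all others end with error $1+o(1)$, where*
$$K_{\rm eff}=K^{\Gamma(\lambda)+o(1)},\qquad\Gamma(\lambda)=\begin{cases}1-\lambda\sqrt{1-\lambda^2/4},&\lambda<\sqrt2,\\0,&\lambda\ge\sqrt2.\end{cases}$$
*If $\lambda>2$, then $K_{\rm eff}=1$.*
2. *Let $V\in(0,1)$ be fixed. Then one node wins every task, and every task but the last ends with error $1-\kappa(V)+o(1)$.*

The proof is in Appendix E. A node that has won once carries the shared direction $v_0$, which gives it a head start in every later race. The used nodes thus come to exclude the unused ones. When $V$ is small, this re-use destroys the old task entirely.

## 4 Conclusion

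In this model, a single rule accounts for the non-monotonic effect of similarity, the forgetting curve and the collapse of capacity: the nearest node learns the new task. Our proofs do not cover information exponent one, unconstrained weight norms or finite-step SGD. Nor do they cover teachers with several nodes, which are needed to study readout similarity. We do not claim that the ranges of widths are optimal.

## A Dynamics During One Task

This appendix proves Theorem 1. Constants $c,C$ depend only on $g$ and $\delta$, and $c_0$ is chosen last. The flow is invariant under $(w_k,h_k)\mapsto(-w_k,(-1)^ph_k)$, so we assume $r_1(0)=R$. The index $l$ always differs from $1$.

We use $|\kappa(q)|\le|q|^p$ and $|\kappa'(q)|\le C|q|^{p-1}$. On $[0,1]$ we also have $\kappa(q)\ge cq^p$ and $\kappa'(q)\ge cq^{p-1}$. Put

$$\psi(r)=(1-r^2)\kappa'(r),\qquad E=K\mu^{3p-1}b^{-n}\ell .$$

From (H3) and $b\le\mu$,

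$$K\mu^{2p-1}\ell\le E\le c_0\eta,\qquad K\mu^p\le c_0(b/\mu)^p,\qquad\log(\mu/b)\le\ell .$$

We work on the maximal time interval on which

$$|q_{jk}|\le3\mu\ \ (j\ne k),\qquad|r_l|\le\mu,\qquad r_1\ge b/2.\tag{A.1}$$

Sections A.2, A.4 and A.5 improve these bounds strictly, so the interval is $[0,\infty)$. Until then, hitting times and integrals are truncated at its end. Derivatives of maxima and absolute values are upper right derivatives.

### A.1 Size of the interactions

Let $\bar h=\max_l|h_l|$. From (1) and (A.1),

$$\tfrac{d}{dt}|h_1|\le1-|h_1|+CK\mu^p\bar h,\qquad\tfrac{d}{dt}\bar h\le-\bar h+C\mu^p(1+|h_1|+K\bar h).$$

Since $h(0)=0$ and $K\mu^p\le c_0$, it follows that $|h_1|\le2$ and $\bar h\le C\mu^p$.

Write $e_k=\sum_{j\ne k}h_j\kappa(q_{jk})$ and $F_k=\sum_{j\ne k}h_j\kappa'(q_{jk})w_j$. Then

$$\dot h_k=\kappa(r_k)-h_k-e_k,\qquad\dot r_k=h_k\big(\psi(r_k)-f_k\big),\qquad|f_k|\le|F_k|\sqrt{1-r_k^2}.$$

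With $H_1=K\mu^p$ and $H_l=K\mu^p+|h_1|$, we have

$$|e_k|\le C\mu^pH_k,\qquad|F_k|\le C\mu^{p-1}H_k .$$

### A.2 Escape of the nearest node

Let $d=\sqrt{1-r_1^2}$, and let $d_0$ be a small constant, fixed in Section A.3. Let $t_1$ be the first time with $r_1\ge\mu$, and $t_2$ the first time with $d\le d_0$.

We have $|e_1|\le Cc_0b^p\le\kappa(r_1)/20$, so $h_1\ge0$. Also $|F_1|\le Cc_0b^{p-1}$, so

$$\dot r_1\ge\tfrac12h_1\psi(r_1)\qquad\text{whenever }d\ge d_0/2 .$$

Thus $r_1$ increases until $t_2$, and $d\le d_0$ afterwards. In particular $r_1\ge b$ throughout.

By monotonicity, $h_1(t)\ge c\,\kappa(r_1(t-1))$ for $1\le t\le t_2$. So from one time unit after $r_1$ reaches a level $x$ until $t_2$, we have $\dot r_1\ge cx^{n+1}$. Doubling $r_1$ from $x$, or reaching $t_2$, therefore takes time at most $Cx^{-n}$. Summing over doublings,

$$t_2\le CR^{-n},\qquad t_2-t_1\le C\mu^{-n}.\tag{A.2}$$

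Before $t_1$ we have $h_1\le C\mu^p$. Also $\int_{t_1}^{t_2}h_1\,dt\le2\int dr/\psi(r)\le C\mu^{2-p}\ell$. Hence $\int_0^{t_2}h_1\,dt\le C\mu^pb^{-n}\ell$, and

$$\int_0^{t_2}\mu^{2p-1}H_k\,dt\le CE,\qquad\int_0^{t_2}h_1|F_1|\,dt\le CE.\tag{A.3}$$

### A.3 Convergence

For small $d_0$ we have $\dot h_1\ge0.9-h_1$ after $t_2$, so $h_1\ge1/2$ after $t_2+2$. The other heads satisfy

$$\dot h_l=-h_l+[\kappa(r_l)-\kappa(q_{1l})]-(h_1-1)\kappa(q_{1l})-\sum_{j\ne1,l}h_j\kappa(q_{jl}),$$

and $|r_l-q_{1l}|\le|v-w_1|\le2d$.

Put $B=\sqrt K\,\bar h$, and note that $\sqrt K\mu^{p-1}\le\sqrt{c_0}$. After $t_2+2$,

$$
\begin{aligned}
\dot d&\le-c_1d+C\sqrt{c_0}\,B,\\
\tfrac{d}{dt}|h_1-1|&\le-|h_1-1|+\kappa'(1)d^2+C\sqrt{c_0}\,B,\\
\dot B&\le-B/2+C\sqrt{c_0}\,(d+|h_1-1|),
\end{aligned}
$$

where $c_1=\kappa'(1/2)/4$. Fix $d_0$ small enough that also $\kappa'(1)d_0\le c_1/2$. Adding the three inequalities gives

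$$S:=d+|h_1-1|+B\le Ce^{-c(t-t_2)}\qquad(t\ge t_2).\tag{A.4}$$

Together with $\bar h\le C\mu^p$, this gives $\int_{t_2}^\infty\bar h\,dt\le C\mu^p\ell$. Since $|\dot w_l|\le C\mu^{p-1}\bar h$ and $|F_1|\le CK\mu^{p-1}\bar h$,

$$\int_{t_2}^\infty\big(|\dot w_l|+h_1|F_1|\big)\,dt\le CE.\tag{A.5}$$

### A.4 The race

The head $h_k$ lags behind $\kappa(r_k)$. We remove the lag with the variable $y_k=r_k+h_k\psi(r_k)$. With $\Phi=\kappa\psi$,

$$\dot y_k=\Phi(r_k)-h_kf_k-e_k\psi(r_k)+h_k^2\psi'(r_k)\big(\psi(r_k)-f_k\big).$$

Consider $k\ne1$ before $t_2$, or $k=1$ before $t_1$. Then $|y_k-r_k|\le C\mu^{2p-1}\le CE$. Both $\Phi(y_k)-\Phi(r_k)$ and the last term above are $O(\mu^{4p-3})$. Since $\mu^{2p-2}\le H_k$,

$$\dot y_k=\Phi(y_k)+O(\mu^{2p-1}H_k).$$

By (A.3), the error term has integrated absolute value at most $CE$.

The function $\Phi(y)=(\gamma/n)y^{n+1}(1+O(y^2))$ is odd, and increasing near zero. Modify it outside a fixed neighbourhood of zero so that it is odd, increasing and Lipschitz on $\mathbb R$, and let $\varphi_t$ be its flow. Adding the remaining integrated error to $y_k$ gives a subsolution, and subtracting it gives a supersolution. Hence

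$$\varphi_t(r_k(0)-CE)\le y_k(t)\le\varphi_t(r_k(0)+CE).\tag{A.6}$$

Let $Z(x)=\int_x^{2\mu}dy/\Phi(y)$, so that $Z(\varphi_t(x))=Z(x)-t$. For $0<x\le x'\le2\mu$, the difference $Z(x)-Z(x')$ is comparable to $x^{-n}-x'^{-n}$. Changing an argument $x\ge b/2$ by $O(E)$ therefore changes $Z$ by $O(Eb^{-n-1})=O(\mu^{-n})$.

Put $\bar R=\min(R,\mu)$. If $R<\mu$, apply (A.6) to node 1, using $y_1\le2\mu$ up to $t_1$ and $y_1(t_1)\ge\mu/2$. If $R\ge\mu$, then $t_1=0$. In both cases, with (A.2),

$$t_i=Z(\bar R)+O(\mu^{-n}),\qquad i=1,2.\tag{A.7}$$

Only the upper bound, which also holds for the truncated times, is used to improve (A.1).

Define $x_*$ by $x_*^{-n}=\bar R^{-n}+\nu^{-n}/2$. Then $x_*\ge b/2$, and (H2) gives $|r_l(0)|\le x_*$. Since $\nu\le c_0\mu$,

$$Z(x_*+CE)-t_2\ge Z(x_*)-Z(\bar R)-C\mu^{-n}\ge c\nu^{-n}.$$

By (A.6), $|y_l|\le C\nu$ up to $t_2$. With (A.5), we get $|r_l|\le C\nu<\mu$ at all times.

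### A.5 Motion orthogonal to the teacher

Let $w_k^\perp=w_k-r_kv$. The teacher term in (1) does not change the direction of $w_l^\perp$. That direction therefore moves at speed at most $2|h_l||F_l|\le C\mu^{2p-1}H_l$. By (A.3) and (A.5), its total displacement is $O(E)$.

For the winner,

$$\dot w_1^\perp=-h_1r_1\kappa'(r_1)\,w_1^\perp+O(h_1|F_1|),$$

and $h_1r_1\kappa'(r_1)\ge0$. So for every node,

$$w_k^\perp(t)=\beta_k(t)\,w_k^\perp(0)+O(E),\qquad0\le\beta_k\le1+\mu^2 .$$

For $j\ne k$ we have $|w_j^\perp(0)\cdot w_k^\perp(0)|\le\mu+\nu$. Hence

$$|q_{jk}|\le C\nu+(1+\mu^2)^2(\mu+\nu)+CE\le2\mu .$$

All the bounds in (A.1) have now been improved, so they hold for all time. Convergence and part 1 follow from (A.4) and (A.5). Since $E\le\eta$, the first claim of part 2 follows as well.

### A.6 The explicit formulas

Expanding $\Phi$ in (A.7) gives

$$\gamma t_i=R^{-n}+O(\mu^{-n}+R^{2-n}\ell).\tag{A.8}$$

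Before $t_1$, the error is at least $1/2-\sum_kh_k\kappa(r_k)>1/4$. After $t_2$, it is at most $CS^2$, because the matrix $(\kappa(q_{jk}))$ has norm at most $1+CK\mu^p$. The halving time therefore lies in $[t_1,t_2+C]$, which proves part 3.

For (2), take $0<x\le\min\{(1-\delta/2)R,\,2b\}$. We have

$$\tfrac{d}{dt}\,\varphi_t(x)^{-n}=-\gamma\big(1+O(\varphi_t(x)^2)\big).$$

By (A.8) and continuity, $\varphi_t(x)\le Cx$ up to $t_2$. Integrating,

$$\big(x/\varphi_{t_2}(x)\big)^n=1-(x/R)^n+O\big((b/\mu)^n+b^2\ell\big).$$

Thus $\varphi_{t_2}(x)=x(1-(x/R)^n)^{-1/n}+O(\eta+b^3\ell)$. This extends to $x\le0$ by oddness, and the main term is Lipschitz in $x$ on this range. Taking $x=r_l(0)\pm CE$ in (A.6), and using (A.5), gives (2). ∎

## B Gaussian Estimates

From now on $L=\log D$, and $\tilde O$ hides powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $D^{-\omega(1)}$. We write $Q(x)=\mathbb P(|\xi|>x)$ for a standard normal $\xi$, and $\zeta=\sqrt{2\log K}$. The *gap* of a list is the difference between its two largest entries.

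We verify (H2) through the following sufficient condition:

$$|r_l|\le(1-\delta')R\quad\text{and}\quad|r_l|\le\delta'^{1/n}\nu\quad\text{for all }l\ne1\text{ and some }\delta'\in(0,1).\tag{B.1}$$

Indeed, it gives $|r_l|^{-n}-R^{-n}\ge\delta'|r_l|^{-n}\ge\nu^{-n}$.

**Lemma 5.** *Let $z$ be a standard Gaussian vector. Let $a_1,\dots,a_N$, with $N\le D^{O(1)}$, have norms at most one and a Gram matrix within $D^{-1/4}$ of the identity in every entry.*

*(a) For any numbers $m_j$, the gap of $(|m_j+a_j\cdot z|)_j$ is at most $x$ with probability at most $4Lx+D^{-\omega(1)}$.*

*(b) Uniformly for $0\le x\le2L$,*

$$(1-Q(x))^N\le\mathbb P\big(\max_j|a_j\cdot z|\le x\big)\le e^{-(1-o(1))NQ(x)}+D^{-\omega(1)}.$$

*The upper bound also holds for $\max_ja_j\cdot z$, with $N/2$ in place of $N$.*

*Proof.* (a) We may assume $x\le L$. Let $A_{j,\pm}$ be the event that entry $j$ is the largest, that $m_j+a_j\cdot z$ has sign $\pm$, and that $|a_j\cdot z|\le L$. These events have total probability $1-D^{-\omega(1)}$.

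Translate $A_{j,\pm}$ by $\pm2xa_j$. Entry $j$ increases by at least $1.8x$, and the others change by at most $0.2x$. The translated events are therefore disjoint, and the gap exceeds $x$ on each. The translation multiplies the Gaussian density by at least $e^{-2xL-2x^2}\ge1-4Lx$, which proves (a).

(b) The lower bound is Šidák's (1967) inequality: $\mathbb P(\max_j|G_j|\le x)\ge\prod_j\mathbb P(|G_j|\le x)$ for any centred Gaussian vector $G$.

Slepian's (1962) inequality states that, for centred Gaussian vectors with unit variances, $\mathbb P(\max_jG_j\le x)$ is nondecreasing in the correlations. Normalise the $a_j$ and compare with $\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_j$, where $\varrho=2D^{-1/4}$ and the $\xi_j$ are independent standard normals. Since $|\xi_0|\le L$ w.o.p.,

$$\mathbb P\big(\max_ja_j\cdot z\le x\big)\le\big(1-\tfrac12Q(x+D^{-1/9})\big)^N+D^{-\omega(1)}.$$

Here $Q(x+D^{-1/9})=(1-o(1))Q(x)$. The same argument for the $2N$ vectors $\pm a_j$ gives the two-sided bound. ∎

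## C Two Tasks

This appendix proves Theorem 2. For small $\beta\in(0,1/12)$, put

$$\nu_1=D^{-1/2+\beta},\qquad\nu_2=D^{-1/2+2\beta},\qquad\mu=D^{-1/2+3\beta}.$$

Since $\alpha<p/2$, we can choose $\beta$ so that (H3) holds whenever $b\ge D^{-1/2}L^{-3}$.

Write $v_2=Vv_1+\sqrt{1-V^2}\,v_\perp$, with $v_\perp$ a unit vector orthogonal to $v_1$. Write the initial weights as $z_k/|z_k|$, with $z_k$ standard Gaussian. The variables $\xi_k=z_k\cdot v_1$ and $\xi'_k=z_k\cdot v_\perp$ are independent standard normals. W.o.p. they are all at most $L$ in size, $|z_k|=\sqrt D+O(L)$, and $q_{kl}=\tilde O(D^{-1/2})$.

**First task.** By Lemma 5(a), the gap of $(|\xi_k|)$ exceeds $L^{-2}$ with probability $1-o(1)$. Then (B.1) holds with $\delta'=L^{-4}$ and $\nu=\nu_1$, and $b\ge D^{-1/2}L^{-3}$. By Theorem 1, the winner is $J=\arg\max_k|\xi_k|$, which is independent of the $\xi'_k$.

Afterwards, all overlaps between nodes are $O(\nu_1)$, so (H1) still holds. Also $|w_J\cdot v_2|=V$, and

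$$\sqrt D\,w_l\cdot v_2=\sqrt{1-V^2}\,\xi'_l+O(VD^\beta+D^{-\beta}),\qquad l\ne J .$$

**Second task.** We use $\nu=\nu_2$. If $V\ge D^{-1/4}$, then (B.1) holds for the leader $J$ with $\delta'=1/2$, and $\Pi(V)=1-o(1)$.

If $V<D^{-1/4}$, the right-hand side above is $\xi'_l+O(D^{-\beta})$. The density of $X=\max_{l\ne J}|\xi'_l|$ at $x$ is at most

$$C(1+x)(K-1)Q(x)(1-Q(x))^{K-2}\le C(1+x).$$

Together with Lemma 5(a), this shows that the list formed by $V\sqrt D$ and the $|\xi'_l|$ has gap above $L^{-2}$ with probability $1-o(1)$. On that event Theorem 1 applies again, and $J$ wins exactly when $X<V\sqrt D$. The probability that $X<V\sqrt D$ is $\Pi(V)$.

If $J$ wins, (3) gives forgetting $1-\kappa(V)$. Otherwise $w_J$ moves by $O(\nu_2)$, and forgetting is $o(1)$. The halving times follow from part 3 of Theorem 1, with $R=V$ or $R=D^{-1/2+o(1)}$. ∎

## D The Independent Stream

This appendix proves Theorem 3. The main difficulty is to maintain (H1) while every node may travel a distance of order one.

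### D.1 Good steps

Let $T=A\min(K,\tau)$, so that $T=\tilde O(D)$. For small $\beta\in(0,1/12)$, put

$$\nu=D^{-1/2}(TD^{2\beta})^{1/n},\qquad\mu=\nu D^\beta.\tag{D.1}$$

Suppose $D^{-1/2}\le R\le\tilde O(D^{-1/2})$. Then $b=R$, and the left side of (H3) is at most $KT^\theta D^{-p/2+O(\beta)}$. We choose $\beta$ so that this tends to zero. It follows that $\mu\le D^{-1/3}$ and $T\eta\le D^{-1/2}$. We also fix $\delta\in(0,1/4)$ with $K^{5\delta}\le D^{1/10}$.

Write the next teacher as $z/|z|$ and put $\xi_k=w_k\cdot z$. Once task $s$ has ended, let $J$ be its winner and $u$ the position of $w_J$ at that moment. We treat $w_0:=u$ as an extra vector that never moves and never wins. The pair $(J,0)$ is *special* until $J$ wins again. All other pairs are *ordinary*.

Call a step *good* if:

- $||z|-\sqrt D|\le L$, and all $|\xi_k|\le L$;
- $\max_{k\ge1}|\xi_k|\ge(1-\delta)\zeta$;
- the gap of $(|\xi_k|)_{k\ge1}$ is at least $1/(TD^\beta)$.

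We stop the process when a step is not good, or when an ordinary pair has overlap above $\mu$ in size. By Lemma 5, the probability of stopping for the first reason within $T$ steps is $o(1)$. In a good step, (B.1) holds with $\delta'=1/(LTD^\beta)$, so Theorem 1 applies.

### D.2 The increment of an overlap

For $y\ge(1-\delta)\zeta$, define

$$\chi(x,y)=x\Big[\big(1-(x/y)^n\big)^{-1/n}-1\Big]\,\mathbf 1\{|x|\le(1-2\delta)\zeta\}.$$

Extend $\chi$ to smaller $y$ by replacing $y$ with a smooth truncation bounded below by $(1-3\delta/2)\zeta$. Then $\chi$ is odd in $x$, satisfies $|\chi|\le C|x|^{n+1}\zeta^{-n}$, and is $\tilde O(1)$ together with its first two $y$-derivatives.

Fix a pair $(k,l)$ with $k\ge1$ and overlap $q$. Let $I$ be the set of student nodes other than $k$, $l$ and (once defined) $J$, and let $X=\max_{j\in I}|\xi_j|$. Put $\chi_k=\chi(\xi_k,X)$ and $\chi_l=\chi(\xi_l,X)$, except that $\chi_0=0$.

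Call a step *exceptional* for the pair if one of $|\xi_k|,|\xi_l|,|\xi_J|$ exceeds $(1-2\delta)\zeta$. In a good step that is not exceptional, $R=X/|z|$ and (2) applies. With $\Delta_k=\chi_k/|z|$, node $k$ moves to

$$w_k+\Delta_k(v-r_kw_k)-\tfrac12\Delta_k^2w_k+\tilde O(\eta+D^{-3/2}),$$

and likewise for $l$. Taking inner products, the new overlap $q'$ satisfies

$$q'-q=Y/D+\tilde O(\eta+D^{-3/2}),\tag{D.2}$$

where

$$Y=\chi_k(\xi_l-q\xi_k)+\chi_l(\xi_k-q\xi_l)+\chi_k\chi_l-\tfrac q2(\chi_k^2+\chi_l^2).$$

In a good exceptional step, part 2 of Theorem 1 gives two cases. If neither member of the pair wins, then $|q'-q|\le C(\nu^2+\eta)$, so (D.2) holds with an extra error $O(\nu^2)$. If one of them wins, the overlap is reset to $|q'|\le C\nu$.

A step is exceptional with conditional probability at most $3K^{-1+4\delta}$. Since $T\le AK$, a Chernoff bound shows that w.o.p. each pair has at most $K^{5\delta}$ exceptional steps. Their extra errors sum to $O(\nu^2D^{1/10})\le\nu$.

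### D.3 The mean increment

Expectations here are conditional on the past, before stopping. By Lemma 5(b), $X/\zeta\to1$ in probability. So $\zeta^n\chi_k-\xi_k^{n+1}/n\to0$ in probability, and it is dominated by $C|\xi_k|^{n+1}$. Therefore

$$\mathbb E\chi_k^2=(1+o(1))\frac{(2n+1)!!}{n^2\zeta^{2n}}=(2+o(1))\frac D\tau .$$

**The special pair.** The direction $u-qw_J$ is orthogonal to $w_J$, and its overlap with each $w_j$, $j\in I$, is at most $2\mu$. The derivative of $\chi_J$ along it is thus $\tilde O(\mu)$. Gaussian integration by parts gives $\mathbb E\,\chi_J(\xi_0-q\xi_J)=\tilde O(\mu)$, and so

$$\mathbb EY=-(1+o(1))\,qD/\tau+\tilde O(\mu).\tag{D.3}$$

**Ordinary pairs.** An error $\tilde O(\mu)$ would be too large here, so we show that it cancels. Split $z=z^\parallel+z^\perp$, with $z^\parallel$ in the span of $w_k$ and $w_l$. Put

$$X^\circ=\max_{j\in I}|w_j\cdot z^\perp|,\qquad X^\pm=\max_{j\in I}|w_j\cdot(z^\parallel\pm z^\perp)|,\qquad\sigma=\max_{j\in I}|w_j\cdot z^\parallel|.$$

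Then $\sigma\le C\mu|z^\parallel|$ and $|X^\pm-X^\circ|\le\sigma$. Given $z^\parallel$, both $X^+$ and $X^-$ have the law of $X$.

If the gap of $(|w_j\cdot z^\perp|)_{j\in I}$ exceeds $2\sigma$, then $X^++X^-=2X^\circ$. By Lemma 5(a), this fails with conditional probability at most $8L\sigma+D^{-\omega(1)}$. Average over the two signs and expand to second order around $X^\circ$. This shows that replacing $X$ by $X^\circ$ changes $\mathbb EY$ by only $\tilde O(\mu^2)$.

The variable $X^\circ$ is independent of $(\xi_k,\xi_l)$. After the replacement, the first two terms of $Y$ have mean zero, since $\xi_l-q\xi_k$ is independent of $\xi_k$, and symmetrically. For the third term, Hermite expansion gives $|\mathbb Ef(\xi_k)f(\xi_l)|\le|q|\,\mathbb Ef(\xi_k)^2$ for any odd $f$. Hence

$$|\mathbb EY|\le C|q|D/\tau+\tilde O(\mu^2).\tag{D.4}$$

### D.4 Summing over tasks

The variables $Y-\mathbb EY$ are conditionally sub-Gaussian martingale differences with parameter $\tilde O(1)$. By Azuma's inequality, w.o.p. their sums are $\tilde O(\sqrt T)$, for all pairs and all intervals of steps before stopping. They contribute $\tilde O(D^{-1/2})$ to (D.2), as do the summed errors $\tilde O(\eta+D^{-3/2})$.

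An ordinary pair has overlap at most $C\nu$ when it is created and after each reset. Between resets, (D.4) gives

$$|q|\le C\nu+\frac C\tau\sum_{\text{earlier steps}}|q|,$$

because $\tilde O(D^{-1/2}+\mu^2)\le\nu$. Grönwall's inequality yields $|q|\le Ce^{CA}\nu<\mu$. So with probability $1-o(1)$, the process does not stop within $T$ steps.

Let $\rho_t=w_J\cdot u$ after $t$ further tasks. As long as $J$ has not won again, (D.3) gives

$$\rho_t=1-\frac1\tau\sum_{i<t}\rho_i+o(1)$$

uniformly in $t$, and hence $\rho_t=e^{-t/\tau}+o(1)$. Once $J$ has won again, the pair is ordinary and $\rho_t=o(1)$. By (3), these are the two stated errors.

### D.5 The probability of overwriting

For $j\ne J$, write $\xi_j=q_{jJ}\xi_J+a_j\cdot z$ with $a_j=w_j-q_{jJ}w_J$. The $a_j\cdot z$ are independent of $\xi_J$. W.o.p. the first term is at most $\mu L$, and such a shift changes $Q$ on $[0,L]$ by a factor $1+o(1)$.

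The variable $U=Q(|\xi_J|)$ is uniform on $[0,1]$. By Lemma 5(b), up to $D^{-\omega(1)}$, the conditional probability that $|\xi_J|$ is the largest lies between

$$\int_0^1\big(1-(1+o(1))U\big)_+^{K}\,dU\qquad\text{and}\qquad\int_0^1e^{-(1-o(1))KU}\,dU .$$

Both equal $(1+o(1))/K$. So $J$ wins none of $t\le AK$ tasks with probability $e^{-t/K}+o(1)$. ∎

## E The Stream of Similar Tasks

This appendix proves Theorem 4. Call a node *used* once it has won a task.

### E.1 Reduction to a Gaussian race

Let $V=\lambda V_c$, so that $V\sqrt D=\lambda\zeta$. Use (D.1) with $T=K$. This is allowed because $\alpha(1+\theta)<p/2$ for $\alpha\le1/5$. For small $\beta$, we also have $K\nu=o(1)$.

By part 2 of Theorem 1, in one task:

- a losing node moves by $O(\nu)$;
- the overlap of two losers changes by $O(\nu^2+\eta)$;
- the overlap of a loser with $v_0$ changes by $O(\nu\sqrt V+\nu^2+\eta)$.

Sum these over at most $K$ tasks, using $K\eta\le D^{-1/2}$ and $\sqrt V\ge D^{-1/4}$. As long as Theorem 1 has applied, three facts follow. All overlaps between nodes are $O(\nu)$. Every used node is within $o(1)$ of the last teacher it won, up to sign. Finally, $|w_k\cdot v_0|$ is $(1+o(1))\sqrt V$ for used nodes and $o(\sqrt V)$ for unused ones.

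Let $a_k$ be the projection of $w_k$ orthogonal to $v_0$. For the next teacher, w.o.p.,

$$\sqrt D\,r_k=m_k+a_k\cdot z+\tilde O(D^{-1/2}),\qquad m_k=\sqrt{DV}\,w_k\cdot v_0 .$$

Here $|m_k|=(\lambda+o(1))\zeta$ for used nodes, and $|m_k|=o(\zeta)$ for unused ones.

Call $|m_k+a_k\cdot z|$ the *score* of node $k$. By Lemma 5, with conditional probability $1-o(1/K)$, the gap of the scores is at least $1/(KD^\beta)$ and the largest score lies in $[2,2L]$. For the lower bound, use the one-sided part of Lemma 5(b), with the sign of each $a_k$ matched to $m_k$. This gap is much larger than $\tilde O(D^{-1/2})$, so (B.1) holds with $\delta'=1/(5LKD^\beta)$.

By induction, with probability $1-o(1)$, the highest score wins each of the $K$ tasks. Distinct teachers have overlap $o(1)$ w.o.p. So by (3), each used node retains its last task with error $o(1)$, and every other task has error $1+o(1)$. Thus $K_{\rm eff}$ is the final number of used nodes.

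### E.2 Counting the used nodes

Put $x_\lambda=\max\{0,(\sqrt{4-\lambda^2}-\lambda)/2\}$ for $\lambda\le2$, and $x_\lambda=0$ for $\lambda>2$. Then $x_\lambda^2=\Gamma(\lambda)$, and

$$2-(\lambda+x_\lambda)^2\le x_\lambda^2,$$

with equality when $\lambda<\sqrt2$.

**Upper bound.** Fix $x>x_\lambda$ and a small $\delta>0$. Suppose at least $K^{x^2}$ nodes are used. By Lemma 5(b), applied to the vectors $\operatorname{sign}(m_k)a_k$, some used node w.o.p. scores at least $(\lambda+x-\delta)\zeta$. By a union bound, an unused node then has the highest score with probability at most $2K^{1-(\lambda+x-2\delta)^2}$. Markov's inequality gives, with probability $1-o(1)$,

$$K_{\rm eff}\le K^{x^2}+1+K^{2-(\lambda+x-2\delta)^2+\delta}.$$

Let $\delta\downarrow0$ and $x\downarrow x_\lambda$.

**Lower bound.** Only $\lambda<\sqrt2$ needs an argument. Let $x=x_\lambda\in(0,1)$, so that $\lambda+x>1$, and put $y=\lambda+x+2\delta$. Suppose at most $K^{x^2}$ nodes are used.

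For an unused node $j$, the event $a_j\cdot z\in[y\zeta,y\zeta+1]$ has probability $K^{-y^2+o(1)}$. Given any such value, each other $a_k\cdot z$ is Gaussian with mean $o(1)$ and variance at most one. Union bounds over the used and the unused nodes show that, with conditional probability $1-o(1)$, all other scores are below $(\lambda+x+\delta)\zeta$. Node $j$ then has the highest score.

These events are disjoint for the at least $K/2$ unused nodes. So a new node is recruited with conditional probability at least $K^{1-y^2-o(1)}$ at each such step. For small $\delta$ we have $2-y^2>0$. Comparison with a binomial variable then gives, with probability $1-o(1)$,

$$K_{\rm eff}\ge\min\{K^{x^2},K^{2-y^2-o(1)}\}.$$

Let $\delta\downarrow0$.

**The case $\lambda>2$.** Suppose node $k$ is the only used node. An unused node $j$ beats it only if

$$|a_j\cdot z|-\operatorname{sign}(m_k)\,a_k\cdot z\ge(\lambda-o(1))\zeta .$$

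The left side is the maximum of two centred Gaussian variables of variance at most $2+o(1)$. This event therefore has probability at most $K^{-\lambda^2/2+o(1)}$. Summed over $K$ nodes and $K$ tasks, the probability tends to zero, so $K_{\rm eff}=1$. This proves part 1.

### E.3 Fixed similarity

Treat the first task as in Appendix C, with winner $J$. W.o.p., the resulting positions of the other nodes have overlaps $O(D^{-1/2+\beta})$ with one another and with all $K$ teachers.

For the later tasks, use Theorem 1 with

$$\delta=\tfrac12,\qquad\nu=D^{-1/2+2\beta},\qquad\mu=\nu(KD^{3\beta})^{1/n}.$$

Suppose that $J$ has won every task so far, and that the other nodes are within $D^{-1/2}$ of their positions after the first task. Then $R=V+o(1)$ and $b=\nu$. Hypotheses (H1)–(H3) hold for small $\beta$, so $J$ wins again.

By (2), each other node moves by $O(\eta+\nu^3\ell)=o(D^{-1/2}/K)$. The supposition therefore persists through all $K$ tasks. W.o.p. all pairs of teachers have overlap $V+o(1)>0$, so the sign of $w_J$ relative to its current teacher never changes. By (3), task $s<K$ ends with error $1-\kappa(v_s\cdot v_K)=1-\kappa(V)+o(1)$. ∎
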